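\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,enumerate}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OO}{\mathbb{O}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\vto}{\stackrel{v}{\rightarrow}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\title[Unknown hidden scaling functions]{Hidden regular variation with unknown scaling functions: a dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
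In hidden regular variation each component of a risk vector may need its own scaling function, and these functions cannot be read off the marginals. Mitra and Resnick proposed this model and left their estimation open. We show that the answer depends on one property of the limit measure. Call the limit \emph{rigid} if no one-parameter group of componentwise dilations preserves it; for bivariate joint tails this excludes only products of powers. For an arbitrary distribution, the scalings with a rigid limit, on all cones together, form at most countably many classes, and each class contains an attracting orbit of an explicit differential equation. The sample versions of these equations recover all the classes, almost surely and with Gaussian fluctuations. If a joint tail limit with no mass at infinity is not rigid, no countable family of estimators recovers its scaling functions, even when the limit is known. A family of joint tail limits with a common index and no mass at infinity can come from a single distribution if and only if it contains at most countably many rigid types. The positive results on consistency extend to affine and operator normalizations.

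\smallskip
\noindent\emph{Keywords}: Hidden regular variation; non-standard scaling; vague convergence; universal law; analytic set.
\end{abstract}

\maketitle

\section{Introduction}

A random vector $\bZ$ in $[0,\infty)^d$ is regularly varying on a cone $\mathbb{C}\subset[0,\infty]^d$ when
\begin{equation}\label{rv}
tP\left[\bZ/b(t)\in\cdot\,\right]\vto\nu(\cdot)\quad\text{in }M_+(\mathbb{C})
\end{equation}
for a scaling function $b$ and a non-zero Radon measure $\nu$. On the full cone $\E=[0,\infty]^d\setminus\{0\}$ the limit often gives no mass to the region where several components are large. That region may be described by a second relation of the form \eqref{rv}, with a smaller cone and a smaller scaling function. This is \emph{hidden regular variation} (HRV). It was formulated by Resnick \cite{R02} following Ledford and Tawn \cite{LT96,LT97}; see also \cite{DR15,HR05,MaR}.

Mitra and Resnick \cite{MR} developed detection and estimation on the cones $\E^{(l)}$ of points with at least $l$ positive components. After the marginals are standardized, their $b$ is scalar, and $b(n/k)$ is estimated by an order statistic. They observe in \cite[Remark 2.1(iii)]{MR} that a more general model gives each component its own hidden scaling function, $b=(b^1,\dots,b^d)$, and that they have no method of estimating these functions. Their concluding section returns to this model and also raises other cones, hidden limits of extreme value type and the conditional extreme value model. The difficulty is that hidden scaling functions need leave no trace in the marginal tails. One distribution may have many of them, differing only by slowly varying factors.

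Later work has treated general cones \cite{DMR,LRR} and hidden limits with a common centering \cite{MR13}. Wadsworth and Tawn \cite{WT} scale the components by prescribed unequal powers and obtain product limits under a smoothness condition. Hashorva \cite{Has} assumes one limit for all rates of growth. The limit sets of Nolde and Wadsworth \cite{NW} connect the various indices, but on a logarithmic scale that does not see slowly varying factors. In the conditional model \cite{HR07,HT}, the normalizing functions are estimated parametrically or from conditional moments \cite{FS}. In all the estimation methods known to us, the relation between the scaling functions is prescribed, or parametric, or obtained from a marginal or conditional distribution.

In this paper nothing is assumed about the scaling functions beyond regular variation. We call $\nu$ \emph{rigid} if it is not preserved by any group $x\mapsto e^{av}x$, $a\in\R$, with $v\neq0$. On $(0,\infty]^2$ every limit is rigid unless its survival function is a product of powers. We prove three results.

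First, every scaling function with a rigid limit is, up to constant factors, asymptotic to a solution of
\begin{equation}\label{flowintro}
\frac{d}{dt}\log b(t)=E\,\psi\bigl(\bZ/b(t)\bigr),
\end{equation}
where the function $\psi$ and the initial value come from one countable list that does not depend on the distribution (Theorem \ref{flow}). So any distribution has at most countably many rigid regular variations, on all cones together. Replacing the expectation by a sample mean and running \eqref{flowintro} until time $n/k$ gives strongly consistent and asymptotically normal estimators of the scaling functions, their indices and the limit measure. The procedure finds every rigid regular variation, and every limit at which it stabilizes is genuine (Theorem \ref{est}).

Second, rigidity is necessary. For a non-rigid limit on $\E^{(d)}$ with no mass on the lines through infinity, no countable family of estimators recovers the scaling functions, even if it is designed for that limit. The distributions having that limit do not even form a Borel set (Theorem \ref{imposs}).

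Third, among such limits on $\E^{(d)}$ with a given index, rigid or not, countability of the rigid types is the only restriction on which limits can occur together (Theorem \ref{coexist}). In particular, one distribution has all the non-rigid limits at once.

Several ideas come from elsewhere. Symmetry groups of limit measures are central in \cite{BE,MS}. Equation \eqref{flowintro} resembles the mean shift algorithm \cite{FH}, and we analyze it as an asymptotically autonomous system \cite{Mar}. Descriptive complexity was used as an obstruction to inference by Dembo and Peres \cite{DP}. The last construction recalls the universal laws of Doeblin \cite{Doe}, although our limits hold as $t\to\infty$ and not merely along subsequences. It also recalls the entire function of Gross \cite{Gro}, which has every asymptotic value.

\subsection{Outline}
Section \ref{sec:model} defines the model and gives examples. Section \ref{sec:flow} derives \eqref{flowintro}, and Section \ref{sec:est} uses it for detection and estimation. Section \ref{sec:imposs} treats non-rigid limits, and Section \ref{sec:coexist} determines which limits can coexist. Section \ref{sec:group} allows centering and operator scaling. Section \ref{sec:conc} lists what remains open. Two technical proofs are given in the appendices.

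\subsection{Notation}\label{sec:notation}

\subsubsection{Vectors and cones}
Components are written $x=(x^1,\dots,x^d)$, and $x^{(l)}$ is the $l$-th largest of them. Operations and inequalities are componentwise, and $a^\gamma=(a^{\gamma^1},\dots,a^{\gamma^d})$ for $a>0$. We use $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. As in \cite{MR}, $\E^{(l)}=\{x\in[0,\infty]^d:x^{(l)}>0\}$, so that $\E^{(d)}=(0,\infty]^d$. The Radon measures on an open set $\OO\subset[0,\infty]^d$ are $M_+(\OO)$, vague convergence is $\vto$, and $\nu(\varphi)=\int\varphi\,d\nu$.

\subsubsection{Test functions}
Identify $[0,\infty]^d$ with the unit cube by $x\mapsto x/(1+x)$. Let $\cT(\OO)$ be the smooth functions on the cube with support in $\OO$. For $u,v\in\R^d$ put
$$
\varphi_u(x)=\varphi(xe^{-u}),\qquad D_v\varphi(x)=\frac{d}{da}\varphi(xe^{av})\Big|_{a=0}.
$$
Then $D_v$ maps $\cT(\OO)$ into itself. For a scalar or vector function $\psi$, define the matrix $D\psi$ by $(D\psi)v=D_v\psi$. Jacobians are denoted by $\partial$, so $\partial_u\psi_u=-(D\psi)_u$.

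Fix countably many smooth cutoffs $\chi$, $0\le\chi\le1$, such that for every compact $K$ and open $\OO\supset K$ one of them lies in $\cT(\OO)$ and equals $1$ on $K$. Let $\cD$ be the countable set of products of these cutoffs with rational polynomials on the cube. If $\chi=1$ on $\supp\varphi$, then $\varphi$ is a limit of members of $\cD$ supported in $\supp\chi$. The limit is uniform if $\varphi$ is continuous, and in $C^1$ if $\varphi$ is smooth.

\section{Regimes and rigidity}\label{sec:model}

\subsection{The model}
A \emph{regime} of $\bZ$ is a triple $(b,\OO,\nu)$ in which each $b^j$ is positive and regularly varying with index $\gamma^j\in\R$, the set $\OO\subset[0,\infty]^d$ is open, $\nu\ne0$, and
\begin{equation}\label{regime}
tP\left[\bZ/b(t)\in\cdot\,\right]\vto\nu(\cdot)\quad\text{in }M_+(\OO).
\end{equation}
We call $\gamma$ the \emph{index}. This includes standard and non-standard regular variation, HRV on $\E^{(l)}$, and regular variation after deletion of a closed cone as in \cite{DMR}. We do not require regular variation on $\E$.

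Two regimes are \emph{equivalent} if the ratio of their scaling functions converges in $(0,\infty)^d$. Multiplying $b$ by $c\in(0,\infty)^d$ replaces $\nu$ by $\nu(c\,\cdot)$, and we say that these two measures have the same \emph{type}.

\begin{lem}\label{basic}
Let $(b,\OO,\nu)$ be a regime with index $\gamma$.
\begin{enumerate}[(i)]
\item If $\varphi\in\cT(\OO)$ and $e^h\supp\varphi\subset\OO$ for $|h|\le\delta$, then $tE\varphi_h(\bZ/b(t))\to\nu(\varphi_h)$ uniformly in $|h|\le\delta$, together with all derivatives in $h$.
\item There is a largest open set $\OO_b\supset\OO$ on which the left side of \eqref{regime} converges vaguely. It is invariant under $x\mapsto a^\gamma x$, and the limit, still written $\nu$, satisfies
\begin{equation}\label{hom}
\nu(a^\gamma\,\cdot)=a^{-1}\nu(\cdot),\qquad\nu(D_\gamma\varphi)=\nu(\varphi)\qquad(a>0,\ \varphi\in\cT(\OO_b)).
\end{equation}
\end{enumerate}
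\end{lem}

\begin{proof}
The functions $\varphi_h$, $|h|\le\delta$, form a compact set in the supremum norm. They are supported in one compact subset of $\OO$, on which the measures in \eqref{regime} are eventually bounded. This gives uniform convergence, and the derivatives in $h$ are functions of the same kind.

The set $\OO_b$ exists by a partition of unity. Since $b(t)a^{-\gamma}\sim b(t/a)$, part (i) gives $tE\varphi(a^\gamma\bZ/b(t))\to a\nu(\varphi)$ for $\varphi\in\cT(\OO_b)$. This proves invariance and the first identity. Differentiating at $a=1$ gives the second.
\end{proof}

By (i), $b$ may be replaced by any asymptotically equal function. We call $\nu$, and the regime, \emph{rigid} if
\begin{equation}\label{rigid}
\nu(D_v\varphi)=0\ \text{ for all }\varphi\in\cT(\OO)\qquad\text{implies}\qquad v=0.
\end{equation}
Enlarging $\OO$ preserves rigidity. If $\OO$ is invariant under all componentwise dilations, as $\E^{(l)}$ is, the premise of \eqref{rigid} is equivalent to $\nu(e^{av}\,\cdot)=\nu$ for all $a\in\R$; to see this, differentiate $\nu(\varphi_{av})$ in $a$. We then say that $v$ \emph{preserves} $\nu$. By \eqref{hom}, such a $v\neq0$ is linearly independent of $\gamma$.

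\subsection{Examples}

\begin{ex}\label{ex:two}
Let $d=2$ and $\OO=(0,\infty]^2$. If $v\ne0$ preserves $\nu$, then $v$ and $\gamma$ span $\R^2$. Hence $\nu(e^h\,\cdot)=e^{-\lambda\cdot h}\nu$ for some $\lambda$ and all $h$, and
$$
\nu\bigl((x^1,\infty]\times(x^2,\infty]\bigr)=c\,(x^1)^{-\lambda^1}(x^2)^{-\lambda^2}.
$$
Conversely, every $v\perp\lambda$ preserves such a measure. All other limits are rigid.
\end{ex}

\begin{ex}
Let $\OO=\E^{(l)}$ and $\gamma>0$, and suppose $0<\nu\{x^j>1\}<\infty$ for every $j$. By \eqref{hom}, $\nu\{x^j>a\}$ is strictly decreasing in $a$, so a vector that preserves $\nu$ has $v^j=0$ for every $j$. Thus $\nu$ is rigid. This covers ordinary regular variation on $\E$. It also covers every hidden limit with non-zero marginals that satisfies the finiteness condition of \cite[Theorem 5.1]{MR}.
\end{ex}

\begin{ex}
Let $X$ be Pareto(1), and let $\bZ$ be $(X,X^2)$ or $(X^2,X)$ according to an independent fair coin, as in \cite[Example 4.3]{MR}. On $(0,\infty]^2$ the common scaling $(t,t)$ gives a limit carried by the lines through infinity. The scalings $(t,t^2)$ and $(t^2,t)$ give limits carried by the two parabolas on which $\bZ$ lies. By Example \ref{ex:two} these are three inequivalent rigid regimes. The marginals are equal, so standardizing them does not reveal the last two.
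\end{ex}

\subsection{Joint tail limits}\label{sec:joint}
Sections \ref{sec:imposs} and \ref{sec:coexist} use the following setting. Fix $d\ge2$ and $\gamma\in(0,1)^d$. Let $\cM_\gamma$ be the set of non-zero $\nu\in M_+(\E^{(d)})$ that satisfy $\nu(a^\gamma\,\cdot)=a^{-1}\nu$ and are carried by $(0,\infty)^d$. The last condition is the standing assumption of \cite[Section 4]{MR}. A distribution \emph{has the limit} $\nu$ if $(b,\E^{(d)},\nu)$ is one of its regimes for some $b$.

Let $\cP$ be the set of distributions that satisfy \eqref{rv} on $\E$ with the common scaling $t$ and a limit carried by the axes. For a member of $\cP$, a regime with index $\gamma$ is hidden in the usual sense. Suppose $m$ is a measure on $(0,\infty)^d$ with mass at most $1/2$ and $m\{x^{(1)}>t\}=o(1/t)$. Add the density $y^{-2}1_{\{y>2d\}}$ on each axis and put the remaining mass at the origin. The result, called the \emph{completion} of $m$, lies in $\cP$ and agrees with $m$ on $\E^{(d)}$.

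\section{Rigid scaling functions as orbits of a flow}\label{sec:flow}

A \emph{seed} is a pair $\sigma=(\psi,u_0)\in\cD^d\times\mathbb{Q}^d$. The vector field $V(u)=E\psi(\bZ e^{-u})$ is bounded, smooth and Lipschitz, so
\begin{equation}\label{ode}
u'(t)=V(u(t)),\qquad u(0)=u_0,
\end{equation}
has a unique solution on $[0,\infty)$. We call $b_\sigma(t)=e^{u(t)}$ the \emph{orbit} of $\sigma$. The seed is \emph{stable} if $b_\sigma$ is the scaling function of a regime and there are $r,t_0>0$ such that, for all $t\ge0$ and $|h|\le r$,
\begin{equation}\label{stable}
e^h\supp\psi\subset\OO_{b_\sigma},\qquad\bigl\|(t+t_0)\,\partial V(u(t)+h)+I\bigr\|\le\tfrac12.
\end{equation}

\begin{thm}\label{flow}
Let $\bZ$ have any distribution. For every rigid regime $(b,\OO,\nu)$ there is a stable seed $\sigma$ such that $b_\sigma(t)/b(t)$ converges in $(0,\infty)^d$. In particular, the rigid regimes of $\bZ$ fall into at most countably many equivalence classes.
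\end{thm}

\begin{proof}
\textbf{Step 1:} We choose $\psi$. By \eqref{rigid}, the $d$ components of $\varphi\mapsto\nu(D\varphi)$ are linearly independent functionals on $\cT(\OO)$. So there is $\psi\in\cT(\OO)^d$ with $\nu(D\psi)=I$. Put $F(h)=\nu(\psi_h)$. Then $\partial F(0)=-I$, and \eqref{hom} gives
$$
F(0)=\nu(\psi)=\nu(D\psi)\gamma=\gamma.
$$
Take a cutoff $\chi\in\cT(\OO)$ equal to $1$ on $\supp\psi$. Choose $\delta>0$ so that $e^h\supp\chi\subset\OO$ and $\|\partial F(h)+I\|\le1/8$ for $|h|\le\delta$. Replacing $\psi$ by a close $C^1$ approximation in $\cD^d$ supported in $\supp\chi$, we obtain
$$
|F(0)-\gamma|\le\delta/4,\qquad\|\partial F(h)+I\|\le1/4\quad(|h|\le\delta).
$$
The map $h\mapsto h+F(h)-\gamma$ is then a contraction of this ball, with constant $1/4$. Its fixed point $h_*$ satisfies $F(h_*)=\gamma$ and $|h_*|\le\delta/3$. Pass to the equivalent regime with scaling $be^{h_*}$, which replaces $F$ by $F(h_*+\cdot)$. With $r=\delta/3$ we now have $F(0)=\gamma$ and, for $|h|\le2r$,
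$$
e^h\supp\psi\subset\OO,\qquad\|\partial F(h)+I\|\le1/4.
$$

\textbf{Step 2:} We choose $u_0$. By the smooth variation theorem \cite[Theorem 1.8.2]{BGT} we may assume that $\beta(s)=\log b(e^s)$ is $C^1$ with $\beta'(s)\to\gamma$. Put $F_s(h)=e^sV(\beta(s)+h)$. By Lemma \ref{basic}, $F_s\to F$ in $C^1$ on $|h|\le2r$. In particular $\varepsilon(s):=|F_s(0)-\beta'(s)|\to0$. Choose $s_0$ so that
$$
\varepsilon(s)\le r/4,\qquad\|\partial F_s(h)+I\|\le1/2\qquad(s\ge s_0,\ |h|\le2r).
$$
Let $t_0=e^{s_0}$, and let $u_0$ be any rational point with $|u_0-\beta(s_0)|<r$.

The function $w(s)=u(e^s-t_0)-\beta(s)$, $s\ge s_0$, solves $w'=F_s(w)-\beta'$. As long as $|w|\le2r$,
\begin{equation}\label{contract}
w\cdot w'\le-\tfrac12|w|^2+\varepsilon(s)|w|.
\end{equation}
The right side is negative when $|w|=r$, so $|w(s)|<r$ for all $s\ge s_0$. Integrating \eqref{contract},
$$
|w(s)|\le re^{-(s-s_0)/2}+\int_{s_0}^se^{-(s-a)/2}\varepsilon(a)\,da\to0.
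$$
Hence $b_\sigma(t)\sim b(t+t_0)\sim b(t)$. Finally, \eqref{stable} holds because $|w+h|\le2r$ when $|h|\le r$. There are only countably many seeds, which gives the last assertion.
\end{proof}

\section{Detection and estimation in the rigid case}\label{sec:est}

\subsection{The estimators}
Let $\bZ_1,\bZ_2,\dots$ be iid copies of $\bZ$, and let $k=k(n)$ satisfy
\begin{equation}\label{k}
k/\log n\to\infty,\qquad n/k\to\infty.
\end{equation}
For a seed $\sigma=(\psi,u_0)$, define the sample orbit by
\begin{equation}\label{sample}
\frac{d}{dt}\log\hat b_\sigma(t)=\frac1n\sum_{i=1}^n\psi\bigl(\bZ_i/\hat b_\sigma(t)\bigr),\qquad\hat b_\sigma(0)=e^{u_0}.
\end{equation}
With $\epsilon_x$ the unit mass at $x$, put
$$
\hat\nu_{\sigma,t}=\frac tn\sum_{i=1}^n\epsilon_{\bZ_i/\hat b_\sigma(t)},\qquad\hat\gamma_\sigma=\hat\nu_{\sigma,n/k}(\psi)=\frac1k\sum_{i=1}^n\psi\bigl(\bZ_i/\hat b_\sigma(n/k)\bigr).
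$$
The estimators of the scaling, the index and the limit are $\hat b_\sigma(n/k)$, $\hat\gamma_\sigma$ and $\hat\nu_{\sigma,n/k}$.

Regular variation is usually detected by looking for a flat stretch in a plot against the threshold. Accordingly, let $\OO\supset\supp\psi$ be open and $0\neq\nu\in M_+(\OO)$. We say that $\sigma$ has the \emph{plateau} $\nu$ on $\OO$ if
\begin{equation}\label{plateau}
\lim_{T\to\infty}\limsup_{n\to\infty}\sup_{T\le t\le n/k}\bigl|\hat\nu_{\sigma,t}(\varphi)-\nu(\varphi)\bigr|=0
\end{equation}
for every continuous $\varphi$ with compact support in $\OO$.

\subsection{Consistency and asymptotic normality}
For a stable seed, write $\nu_\sigma$ and $\gamma_\sigma$ for the limit and the index of its orbit.

\begin{thm}\label{est}
Let $\bZ$ have any distribution, and assume \eqref{k}.
\begin{enumerate}[(i)]
\item Almost surely, every stable seed $\sigma$ satisfies
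$$
\sup_{0\le t\le n/k}\bigl|\log\hat b_\sigma(t)-\log b_\sigma(t)\bigr|=O\Bigl(\sqrt{\log n/k}\Bigr)
$$
and has the plateau $\nu_\sigma$ on $\OO_{b_\sigma}$. In particular $\hat\nu_{\sigma,n/k}\vto\nu_\sigma$ and $\hat\gamma_\sigma\to\gamma_\sigma$.
\item Almost surely, whenever any seed $\sigma$ has a plateau $\nu$ on a set $\OO$, the triple $(b_\sigma,\OO,\nu)$ is a regime with index $\nu(\psi)$.
\item Let $\sigma$ be stable, $\varphi\in\cT(\OO_{b_\sigma})$ and $k/(\log n)^2\to\infty$. Put
$$
B=\nu_\sigma(D\psi),\qquad g(x)=\int_0^\infty e^{-a}e^{-aB}\psi(xe^{a\gamma_\sigma})\,da,\qquad f=\begin{pmatrix}g\\ \varphi-\nu_\sigma(D\varphi)g\end{pmatrix}.
$$
Then
$$
\sqrt k\begin{pmatrix}\log\hat b_\sigma(n/k)-\log b_\sigma(n/k)\\[2pt] \hat\nu_{\sigma,n/k}(\varphi)-\frac nkE\varphi\bigl(\bZ/b_\sigma(n/k)\bigr)\end{pmatrix}\Rightarrow N\bigl(0,\nu_\sigma(ff^\top)\bigr).
$$
\end{enumerate}
\end{thm}

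\begin{proof}
See Appendix \ref{app:est}.
\end{proof}

Combining this with Theorem \ref{flow} gives the detection statement.

\begin{cor}
Almost surely, the rigid plateaus of \eqref{sample} yield, up to equivalence, exactly the rigid regimes of $\bZ$.
\end{cor}

\begin{rem}
\begin{enumerate}[(i)]
\item The procedure needs no marginal standardization, no prior choice of nested cones and no second order condition.
\item For $d=1$ and the unbounded choice $\psi=\log^+$, $\hat\gamma_\sigma$ would be Hill's statistic at the threshold $\hat b_\sigma(n/k)$. Thus \eqref{sample} moves the threshold at the rate given by the current estimate of the index.
\item A seed need not be tuned exactly. Step 1 of the proof of Theorem \ref{flow} allows any small $C^1$ perturbation of $\psi$, and Step 2 allows a ball of starting points.
\end{enumerate}
\end{rem}

\section{Failure of estimation without rigidity}\label{sec:imposs}

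In this section $k$ satisfies \eqref{k} and $k(n+1)/k(n)\to1$. An \emph{estimator} is a sequence of Borel functions $\hat b_n(\bZ_1,\dots,\bZ_n)$ with values in $(0,\infty)^d$. It \emph{recovers} $\nu\in\cM_\gamma$ on a sample path if $\hat b_n/b(n/k)\to(1,\dots,1)$, where $b$ is the scaling function of some regime on $\E^{(d)}$ whose limit has the type of $\nu$. Any such $b$ is accepted, and it may depend on the path. So non-uniqueness of $b$ is not in itself an obstacle. The estimator recovers $\nu$ \emph{in probability} if the convergence holds in probability for one non-random such $b$.

\begin{thm}\label{imposs}
Suppose $\nu\in\cM_\gamma$ is not rigid.
\begin{enumerate}[(i)]
\item The set of distributions in $\cP$ that have the limit $\nu$ is not a Borel set for the topology of weak convergence.
\item For every countable family of estimators there is a distribution in $\cP$ with the limit $\nu$ under which, almost surely, no member of the family recovers $\nu$, and no member recovers it in probability.
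\end{enumerate}
\end{thm}

\begin{proof}
A \emph{tree} is a set of finite sequences of positive integers that is closed under taking initial segments. The trees form a compact metric space in the product topology. We use the classical fact that the set $\mathrm{IF}$ of trees with an infinite branch is not Borel \cite[Theorem 27.1]{Kec}. To each tree we attach a distribution that carries an oscillation. The oscillation will die out along some curve exactly when the tree has an infinite branch.

\textbf{Step 1:} We define a depth function. Let $v\ne0$ preserve $\nu$, and choose linear forms $\xi,\zeta$ on $\R^d$ with
$$
\xi(\gamma)=\zeta(v)=1,\qquad\xi(v)=\zeta(\gamma)=0.
$$
To each finite sequence $\tau$ assign a non-empty bounded open interval $I_\tau$, so that the intervals of the one-step extensions of $\tau$ are disjoint and have closures inside $I_\tau$. Put
\begin{gather*}
U_\tau=\bigl\{u\in\R^d:\xi(u)>0,\ \zeta(u)/\sqrt{\xi(u)}\in I_\tau\bigr\},\\
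\Lambda_\sT(u)=\sum_{i\ge1}\min\Bigl\{1,\ 2^{-i}\sup_{\tau\in\sT,\,|\tau|=i}\dist(u,U_\tau^c)\Bigr\},
\end{gather*}
where $|\tau|$ is the length and $\sup\emptyset=0$. The function $\Lambda_\sT$ is non-negative, vanishes at $0$, is $1$-Lipschitz, and is jointly Borel in $(\sT,u)$. It has two further properties.
\begin{enumerate}
\item[(A)] If $\sT\in\mathrm{IF}$, then $\Lambda_\sT(s\gamma+z\sqrt s\,v)\to\infty$ as $s\to\infty$, for some $z\in\R$.
\item[(B)] If $\Lambda_\sT(u_n)\to\infty$ along a sequence with bounded increments, then $\sT\in\mathrm{IF}$.
\end{enumerate}
For (A), take $z$ in all the intervals $I_\tau$ along an infinite branch. For each such $\tau$, the distance from $s\gamma+z\sqrt s\,v$ to $U_\tau^c$ tends to infinity. So every term of the series tends to $1$.

For (B), the Lipschitz property shows that $\Lambda_\sT\to\infty$ along the polygonal path through the $u_n$. If $\Lambda_\sT(u)>i-1$, then $u\in U_\tau$ for some $\tau\in\sT$ of length $i$. The sets $U_\tau$ with $|\tau|=i$ are open and disjoint. By connectedness the path eventually stays in one of them, say $U_{\tau_i}$. Then $\tau_{i+1}$ extends $\tau_i$, and we have an infinite branch.

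\textbf{Step 2:} We define the distributions. Fix $\delta>0$ with $\kappa:=(1+\delta)\gamma^{(1)}<1$, and let
$$
C=\bigl\{u\in\R^d:\ s_0\le u^j/\gamma^j\le(1+\delta)u^i/\gamma^i\ \text{ for all }i,j\bigr\}.
$$
This polyhedron is given by finitely many inequalities $L(u)\ge c_L$, in which each linear form $L$ has $L(\gamma)>0$. Writing $u=\log x$, set
$$
m_\sT(dx)=\bigl(1+2^{-1-\Lambda_\sT(u)}\sin\xi(u)\bigr)\,1_C(u)\,\nu(dx).
$$
By homogeneity, $m_\sT$ has mass at most $1/2$ for every $\sT$ once $s_0$ is large, and $m_\sT\{x^{(1)}>t\}=O(t^{-1/\kappa})$. Let $P_\sT\in\cP$ be its completion. The map $\sT\mapsto P_\sT$ is Borel. We claim:
\begin{enumerate}
\item[(C)] If $\sT\in\mathrm{IF}$, then $P_\sT$ has the limit $\nu$.
\item[(D)] If $(b,\E^{(d)},\tilde\nu)$ is a regime of $P_\sT$ and $\tilde\nu\in\cM_\gamma$, then $\Lambda_\sT(\log b(t))\to\infty$.
\end{enumerate}
For (C), take $z$ from (A) and $b(t)=t^\gamma\exp(z\sqrt{\log t}\,v)$, which has index $\gamma$. Then $t\nu(b(t)\,\cdot)=\nu$. Also $L(\log b(t))\to\infty$ for each $L$. So $t\,m_\sT(b(t)\,\cdot)$ has a density with respect to $\nu$ that is bounded by $3/2$ and tends to $1$ on $(0,\infty)^d$. Dominated convergence gives (C).

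For (D), work in logarithmic coordinates, where the support of $\tilde\nu$ is a non-empty union of lines parallel to $\gamma$. First, $L(\log b(t))\to\infty$ for each $L$. Otherwise a subsequence would show that $\tilde\nu$ is carried by a half-space $\{L\ge c\}$, which contains no such line. Hence $C-\log b(t)$ eventually contains any given compact set.

Suppose now that $\Lambda_\sT(u_n)$ is bounded, where $u_n=\log b(t_n)$ and $t_n\to\infty$. Along a subsequence, $\Lambda_\sT(u_n+\cdot)$ converges locally uniformly to a finite function $\Lambda$, by the Arzel\`a--Ascoli theorem, and $\xi(u_n)\to\theta$ modulo $2\pi$. Put
$$
p(h)=1+2^{-1-\Lambda(h)}\sin(\theta+\xi(h))\in[1/2,3/2].
$$
Then $t_n\nu(b(t_n)\,\cdot)$ converges vaguely on $(0,\infty)^d$ to $p^{-1}\tilde\nu$. So both $p^{-1}\tilde\nu$ and $\tilde\nu$ satisfy the first identity of \eqref{hom}. Since $p$ is continuous, it must be constant on each line parallel to $\gamma$ in the support of $\tilde\nu$. But $p-1$ changes sign on every such line. This contradiction proves (D).

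\textbf{Step 3:} By (B), (C) and (D), $P_\sT$ has the limit $\nu$ if and only if $\sT\in\mathrm{IF}$. This proves (i).

Given a countable family of estimators, let $A_\sT$ be the event that, for some member, $\log\hat b_n$ has bounded increments and $\Lambda_\sT(\log\hat b_n)\to\infty$. This condition is jointly Borel in the tree and the sample. Hence
$$
\mathcal{B}_1=\{\sT:P_\sT^{\infty}(A_\sT)>0\}
$$
is Borel. Let $\mathcal{B}_2$ be the set of trees for which, for some member, the componentwise smallest medians $u_n$ of $\log\hat b_n$ under $P_\sT^n$ have bounded increments and satisfy $\Lambda_\sT(u_n)\to\infty$. This set is also Borel.

By (B), $\mathcal{B}_1\cup\mathcal{B}_2\subset\mathrm{IF}$. Since $\mathrm{IF}$ is not Borel, some $\sT\in\mathrm{IF}$ lies in neither set. By (C), $P_\sT$ has the limit $\nu$. For any $b$ as in (D), the increments of $\log b(n/k)$ tend to $0$. So recovery of $\nu$ on a path implies $A_\sT$, which has probability zero. Recovery in probability would imply $\sT\in\mathcal{B}_2$. This proves (ii).
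\end{proof}

Theorems \ref{flow}, \ref{est} and \ref{imposs} together give the dichotomy.

\begin{cor}
Let $\nu\in\cM_\gamma$. The following are equivalent.
\begin{enumerate}[(i)]
\item The measure $\nu$ is rigid.
\item There is a countable family of estimators such that, under every distribution in $\cP$ with the limit $\nu$, some member recovers $\nu$ almost surely.
\end{enumerate}
When these hold, the family \eqref{sample}, which does not depend on $\nu$, has the property in (ii).
\end{cor}

\begin{rem}
The methods of \cite{HR05,MR} do work for product limits. There is no conflict, because those methods prescribe the relation between the scaling functions.
\end{rem}

\section{Deciding which limit measures can coexist}\label{sec:coexist}

Constructions of distributions with a prescribed hidden limit are given in \cite{DR15,MaR}, and \cite[Section 5.2]{MR} constructs one hidden limit on each cone $\E^{(l)}$. We now prescribe an arbitrary family of limits on one cone.

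\begin{thm}\label{coexist}
Let $\mathcal{F}\subset\cM_\gamma$. Some distribution has every member of $\mathcal{F}$ as a limit if and only if the rigid members of $\mathcal{F}$ have at most countably many types. In that case the distribution can be taken in $\cP$, and all the scaling functions can be taken with index $\gamma$.
\end{thm}

Necessity follows from Theorem \ref{flow}. For sufficiency we build a tree of scaling curves. At a non-rigid limit a curve can split in two, because slow motion in a direction that preserves the limit has no visible effect. Once the two curves are far apart, we change the limit along one of them.

\subsection{Changing the limit along one curve}
Fix $\delta>0$ with $\delta<\gamma^j<1-2\delta$ for all $j$. A \emph{curve} is a function $b:(0,\infty)\to(0,\infty)^d$ such that $b(t)=t^\gamma$ for $t\le1$, and $\log b(e^s)$ is piecewise linear with a slope that tends to $\gamma$ and stays within $\delta$ of $\gamma$ in each component. For a measure $m$ write $m^b_t=t\,m(b(t)\,\cdot)$. Metrize vague convergence on $\E^{(d)}$ by
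$$
\varrho(\mu,\mu')=\sum_{i\ge1}2^{-i}\min\{1,|\mu(\varphi_i)-\mu'(\varphi_i)|\}
$$
for a suitable sequence $\varphi_1,\varphi_2,\dots$ of continuous functions with compact support.

\begin{lem}\label{surgery}
Let $m$ be a measure on $(0,\infty)^d$ with $\int(1+x^{(1)})\,dm<\infty$. Let $b,b_1,\dots,b_N$ be curves, $N\ge0$, with $\min_jb^j(t)/b_i^j(t)\to0$ for each $i$. Suppose $m^b_t\vto\nu\in\cM_\gamma\cup\{0\}$. For every $\tilde\nu\in\cM_\gamma$ and $\varepsilon>0$ there are a measure $\tilde m$ on $(0,\infty)^d$ and a function $\alpha$ with values in $[0,1]$ such that
\begin{enumerate}[(i)]
\item $\int(1+x^{(1)})\,d|\tilde m-m|\le\varepsilon$;
\item for each $i$, $\varrho(\tilde m^{b_i}_t,m^{b_i}_t)$ is at most $\varepsilon$ for $t\ge1$ and tends to $0$;
\item $\varrho\bigl(\tilde m^b_t,(1-\alpha(t))m^b_t+\alpha(t)\tilde\nu\bigr)\le\varepsilon$ for $t\ge1$, and $\tilde m^b_t\vto\tilde\nu$.
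\end{enumerate}
\end{lem}

\begin{proof}
See Appendix \ref{app:surgery}.
\end{proof}

\subsection{A universal distribution}

\begin{proof}[Proof of sufficiency in Theorem \ref{coexist}]
Let $\cN$ be the set of non-rigid members of $\cM_\gamma$. It contains products of Pareto measures, so it is not empty. Let $\cN_0$ be a countable dense subset of $\cN$, and let $\mathcal{R}$ contain one measure of each rigid type in $\mathcal{F}$. It suffices to obtain every member of $\cN\cup\mathcal{R}$ as a limit.

A vector $v\ne0$ that preserves some $\nu\in\cM_\gamma$ has components of both signs. Indeed, if $v\ge0$, then $\nu((x,\infty])=\nu((xe^{av},\infty])\to0$ as $a\to\infty$, because there is no mass at infinity. This forces $\nu=0$. The same argument applies to $-v$.

Form a rooted tree with vertices labelled by measures. The root has a label in $\cN_0$. Every vertex with a label in $\cN_0$ has one child for each label in $\cN_0\cup\mathcal{R}$, and the other vertices have no children. Number the vertices $1,2,\dots$ with parents before children. Let $\nu_N$ be the label of $N$, let $p(N)$ be its parent, and put $\varepsilon_N=\delta2^{-N}$.

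\textbf{Step 1:} We construct measures $m_N$ and curves $b_N$ such that, for $i,i'\le N$ with $i\ne i'$,
\begin{equation}\label{ind}
(m_N)^{b_i}_t\vto\nu_i,\qquad\min_jb_i^j(t)/b_{i'}^j(t)\to0.
\end{equation}
Take $b_1(t)=t^\gamma$ and $T_1=1$. Obtain $m_1$ from Lemma \ref{surgery} with $m=0$, $\tilde\nu=\nu_1$ and $\varepsilon=\varepsilon_1$.

At stage $N\ge2$, let $p=p(N)$ and let $v$ be a unit vector that preserves $\nu_p$. For each fixed $M$,
$$
\eta(t,M):=\sup_{0\le a\le M}\varrho\bigl((m_{N-1})^{b_p}_t(e^{av}\,\cdot),\nu_p\bigr)\to0.
$$
Choose $M(t)\uparrow\infty$ so slowly that $\eta(t,M(t))\to0$, and that the finitely many minima in \eqref{ind} at stage $N-1$ still tend to $0$ after multiplication by $e^{M(t)}$. Choose $T_N\ge T_{N-1}+1$ with $\eta(t,M(t))\le\varepsilon_N$ for $t\ge T_N$. Let $\ell\le M$ be piecewise linear in $\log t$ and zero on $(0,T_N]$, with
$$
\ell(t)\uparrow\infty,\qquad t\ell'(t)\le\varepsilon_N,\qquad t\ell'(t)\to0.
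$$
Put $b_N=b_pe^{\ell v}$. This is a curve, because $\sum\varepsilon_i\le\delta$.

The second part of \eqref{ind} holds between $b_N$ and $b_p$, in both orders, because $v$ has both signs. It holds between $b_N$ and the other curves by the choice of $M$. Moreover, $(m_{N-1})^{b_N}_t$ tends to $\nu_p$ and is within $\varepsilon_N$ of it for $t\ge T_N$. Apply Lemma \ref{surgery} with $m=m_{N-1}$, $b=b_N$, $\tilde\nu=\nu_N$, $\varepsilon=\varepsilon_N$ and the curves $b_1,\dots,b_{N-1}$. The resulting measure $m_N$ satisfies \eqref{ind} and
\begin{equation}\label{near}
\varrho\bigl((m_N)^{b_N}_t,\nu_{p(N)}\bigr)\le2\varepsilon_N+\varrho(\nu_N,\nu_{p(N)})\qquad(t\ge T_N).
\end{equation}

\textbf{Step 2:} By Lemma \ref{surgery}(i), $m_N$ converges in total variation to a measure $m$ with $\int(1+x^{(1)})\,dm\le\delta<1/2$. So $m$ has a completion in $\cP$. By part (ii) of the lemma, for $t\ge1$,
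\begin{equation}\label{tail}
\varrho\bigl(m^{b_N}_t,(m_N)^{b_N}_t\bigr)\le\sum_{i>N}\varrho\bigl((m_i)^{b_N}_t,(m_{i-1})^{b_N}_t\bigr)\le\varepsilon_N.
\end{equation}
The sum tends to $0$ as $t\to\infty$, by dominated convergence. Thus $m^{b_N}_t\vto\nu_N$ for every $N$, which takes care of $\mathcal{R}$.

Now let $\nu\in\cN$. Choose a branch $1=N_1<N_2<\cdots$ whose labels converge to $\nu$. Each curve agrees with its parent's curve up to its own time $T_N$. So there is a function $b$ that equals $b_{N_i}$ on $(0,T_{N_{i+1}}]$ for every $i$. The slope of $\log b(e^s)$ is $\gamma$ plus a series whose terms tend to $0$ and are bounded by $\varepsilon_{N_i}$. Hence $b$ is regularly varying with index $\gamma$. For $i\ge2$ and $T_{N_i}\le t\le T_{N_{i+1}}$, \eqref{near} and \eqref{tail} give
$$
\varrho(m^b_t,\nu)\le3\varepsilon_{N_i}+\varrho(\nu_{N_i},\nu_{N_{i-1}})+\varrho(\nu_{N_{i-1}},\nu).
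$$
The right side tends to $0$, so $m^b_t\vto\nu$.
\end{proof}

\section{Centering and operator scaling}\label{sec:group}

Let a Lie group $G$ with Lie algebra $\mathfrak g$ act smoothly on a compact manifold with corners in which $\bZ$ takes its values. Componentwise increasing affine maps of $[-\infty,\infty]^d$ give the normalizations of hidden domains of attraction \cite{MR13} and of the conditional extreme value model \cite{HR07}. Linear or affine maps of the radial compactification of $\R^d$ give those of \cite{BE,MS}.

A regime is now a triple $(g,\OO,\nu)$ with $\nu\neq0$ and
$$
tP[g(t)^{-1}\bZ\in\cdot\,]\vto\nu\ \text{ in }M_+(\OO),\qquad g(t)^{-1}g(at)\to\exp((\log a)A)
$$
locally uniformly in $a>0$, for some index $A\in\mathfrak g$. Two regimes are equivalent if $g(t)^{-1}\tilde g(t)$ converges in $G$. For $v\in\mathfrak g$, put $D_v\varphi(x)=\frac{d}{da}\varphi(\exp(av)x)|_{a=0}$ and define rigidity by \eqref{rigid}.

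Fix a countable family $\cD$ with the approximation property of Section \ref{sec:notation}. A seed consists of a $\mathfrak g$-valued $\psi$ with coordinates in $\cD$ and a starting point from a countable dense subset of $G$. Its orbit solves
$$
g^{-1}g'=E\psi(g^{-1}\bZ),
$$
and the sample orbit uses the sample mean instead.

\begin{thm}
For any distribution, every rigid regime is equivalent to a regime whose normalization is the orbit of a seed. So there are at most countably many rigid classes. Theorem \ref{est}(i) holds for the seeds constructed below, with distances measured in a left-invariant Riemannian metric. Theorem \ref{est}(ii) holds for all seeds.
\end{thm}

\begin{proof}
The proof of Lemma \ref{basic} is unchanged and gives $\nu(D_A\varphi)=\nu(\varphi)$. For large integers $i$, define $z_i\to0$ in $\mathfrak g$ by $\exp z_i=\exp(-A)g(e^i)^{-1}g(e^{i+1})$. Put
$$
\bar g(s)=g(e^i)\exp((s-i)A)\exp((s-i)z_i),\qquad i\le s\le i+1.
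$$
This curve is continuous and piecewise smooth, $g(e^s)^{-1}\bar g(s)$ tends to the identity, and $A_s:=\bar g^{-1}\bar g'\to A$.

Write an orbit at time $e^s-t_0$ as $\bar g(s)\exp w(s)$. For small $w$ its equation becomes $w'=H_s(w)$, where
$$
H_s(w)=J(w)^{-1}\Bigl[e^sE\psi\bigl(\exp(-w)\bar g(s)^{-1}\bZ\bigr)-\operatorname{Ad}(\exp(-w))A_s\Bigr]
$$
and $J(w)=(1-e^{-\operatorname{ad}w})/\operatorname{ad}w$. Near $0$, $H_s$ converges in $C^1$ to
$$
H(w)=J(w)^{-1}\bigl[\nu\bigl(\psi(\exp(-w)\,\cdot)\bigr)-\operatorname{Ad}(\exp(-w))A\bigr].
$$
By rigidity we can choose $\psi$ with $\nu(D_v\psi)=v-[A,v]$ for all $v\in\mathfrak g$. Then $\nu(\psi)=\nu(D_A\psi)=A$, so $H(0)=0$, and
$$
\partial H(0)v=-\nu(D_v\psi)-[A,v]=-v.
$$
Step 1 of the proof of Theorem \ref{flow}, with $H$ in place of $F-\gamma$, now gives $\psi$ with coordinates in $\cD$ and a zero $w_*$ of $H$, with $\|\partial H+I\|\le1/4$ on a ball around $w_*$. For large $s$, inequality \eqref{contract} holds for $w-w_*$ with $\varepsilon(s)=|H_s(w_*)|$. So $w(s)\to w_*$ for an open set of starting points. This proves the first assertion.

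The sample orbit solves $w'=H_s(w)$ with an added error. By the argument for \eqref{dev} below, applied along $\bar g$, the error is almost surely $O(\sqrt{\log n/k})$, uniformly on the ball and for $t_0\le e^s\le n/k+t_0$. Step 2 of Appendix \ref{app:est} then applies in the coordinate $w$. Step 3 is unchanged, since $tg^{-1}g'\to\nu(\psi)$ implies that the orbit has index $\nu(\psi)$.
\end{proof}

\section{Concluding remarks}\label{sec:conc}

The choice of cones and scalings in HRV is usually left to the analyst. For rigid limits the distribution itself makes the choice: it has a countable set of regimes, and one procedure finds them all. For non-rigid limits some outside information on the scaling functions is indispensable.

A list of estimators, rather than a single one, is needed because a distribution can have infinitely many rigid classes (Theorem \ref{coexist}). Our detection criterion \eqref{plateau} is asymptotic. We have not given a rule for ranking seeds in a finite sample, and we have not studied the method numerically. The normal limit in Theorem \ref{est}(iii) is centered at the population values at level $n/k$. Centering at $\nu_\sigma(\varphi)$ would require the usual condition that the bias is $o(k^{-1/2})$.

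Theorems \ref{flow} and \ref{est} hold on every cone, but Theorems \ref{imposs} and \ref{coexist} are proved only on $\E^{(d)}$ and without mass at infinity. Their analogues on the other cones remain open. So does the description of coexisting limits with different indices, where monotonicity of the survival function imposes further constraints.

\appendix

\section{}\label{app:est}

\begin{proof}[Proof of Theorem \ref{est}]
Write $P$ for the distribution of $\bZ$, $P_n$ for the empirical distribution, and $\omega_n=\sqrt{\log n/k}$. For a seed put $u=\log b_\sigma$ and $\Delta=\log\hat b_\sigma-u$. There are countably many seeds, so we may treat one at a time. In Steps 1, 2 and 4 the seed is stable, with $r$ and $t_0$ as in \eqref{stable}.

\textbf{Step 1:} We prove a uniform deviation bound. Let $\varphi\in\cT(\OO_{b_\sigma})$, and let $\delta>0$ be such that $K=\bigcup_{|h|\le\delta}e^h\supp\varphi$ lies in $\OO_{b_\sigma}$. Since $K$ is compact,
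\begin{equation}\label{mass}
\sup_{t\ge0}\,(t+t_0)P[\bZ/b_\sigma(t)\in K]<\infty.
\end{equation}
Put $X_\varphi(t,h)=(t+t_0)(P_n-P)(\varphi_{u(t)+h})$. We claim that, almost surely,
\begin{equation}\label{dev}
\sup_{0\le t\le n/k,\ |h|\le\delta}|X_\varphi(t,h)|=O(\omega_n).
\end{equation}
Each $X_\varphi(t,h)$ is an average of $n$ centered iid variables. These are bounded by $Cn/k$, and by \eqref{mass} their variance is at most $Cn/k$. For fixed $M$ and large $n$, Bernstein's inequality gives
$$
P\bigl[|X_\varphi(t,h)|>M\omega_n\bigr]\le2\exp(-ckM^2\omega_n^2)=2n^{-cM^2},
$$
with $c>0$ independent of $M$, $t$ and $h$. Since $u'$ is bounded, $X_\varphi$ is Lipschitz in $(t,h)$ with constant $O(n)$. So it suffices to bound it on a grid of mesh $n^{-2}$, which has polynomially many points. Taking $M$ large and applying the Borel--Cantelli lemma proves \eqref{dev}.

\textbf{Step 2:} We prove (i). Subtracting \eqref{ode} from \eqref{sample},
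\begin{equation}\label{diff}
(t+t_0)\Delta'=(t+t_0)\bigl[V(u+\Delta)-V(u)\bigr]+X_\psi(t,\Delta),\qquad\Delta(0)=0.
\end{equation}
Let $\eta_n=O(\omega_n)$ be the supremum in \eqref{dev} for $\psi$ and $\delta=r$. While $|\Delta|\le r$, condition \eqref{stable} gives
$$
(t+t_0)\,\Delta\cdot\Delta'\le-\tfrac12|\Delta|^2+\eta_n|\Delta|.
$$
Once $2\eta_n<r$, it follows that $|\Delta|\le2\eta_n$ on $[0,n/k]$.

For $\varphi\in\cD\cap\cT(\OO_{b_\sigma})$, the map $h\mapsto tP(\varphi_{u(t)+h})$ is Lipschitz near $0$, uniformly in $t$, by \eqref{mass}. Together with \eqref{dev} this gives
$$
\sup_{0\le t\le n/k}\bigl|\hat\nu_{\sigma,t}(\varphi)-tE\varphi(\bZ/b_\sigma(t))\bigr|=O(\omega_n).
$$
So \eqref{plateau} holds almost surely for these countably many $\varphi$. It extends to continuous $\varphi$ with compact support by uniform approximation, because the error is dominated by a small multiple of a cutoff. Finally, $tu'(t)=tE\psi(\bZ/b_\sigma(t))\to\nu_\sigma(\psi)$, so $\nu_\sigma(\psi)=\gamma_\sigma$.

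\textbf{Step 3:} We prove (ii). Almost surely $P_n$ converges weakly to $P$. On this event, $P_n(\varphi_y)\to P(\varphi_y)$ uniformly for $y$ in bounded sets, for every continuous $\varphi$ on the cube. The sample vector fields are uniformly bounded and $V$ is Lipschitz. So Gronwall's inequality gives $\Delta(t)\to0$ for each fixed $t$, and hence $\hat\nu_{\sigma,t}(\varphi)\to tE\varphi(\bZ/b_\sigma(t))$. Therefore
$$
\sup_{t\ge T}\bigl|tE\varphi(\bZ/b_\sigma(t))-\nu(\varphi)\bigr|\le\limsup_{n\to\infty}\sup_{T\le t\le n/k}\bigl|\hat\nu_{\sigma,t}(\varphi)-\nu(\varphi)\bigr|,
$$
and \eqref{plateau} implies \eqref{regime}. Since $\supp\psi\subset\OO$, we also get $tu'(t)\to\nu(\psi)$. Thus $b_\sigma$ is regularly varying with index $\nu(\psi)$.

\textbf{Step 4:} We prove (iii). Use the time $s=\log(t+t_0)$, which runs from $s_0=\log t_0$ to $s_n=\log(n/k+t_0)$. The second derivatives of $(t+t_0)V$ are bounded near the orbit, by \eqref{mass}. Also $X_\psi(t,\Delta)-X_\psi(t,0)=O(\omega_n^2)$, by \eqref{dev} for $D\psi$. So \eqref{diff} becomes
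$$
\frac{d\Delta}{ds}=-B_s\Delta+X_\psi(t,0)+O(\omega_n^2),\qquad B_s=-e^s\,\partial V(u(t))\to B.
$$
By \eqref{stable}, the propagator $\Phi$ of the linear part satisfies $\|\Phi(s,s-a)\|\le e^{-a/2}$. Moreover $\Phi(s_n,s_n-a)\to e^{-aB}$ locally uniformly in $a$. Variation of constants gives
$$
\Delta(n/k)=(n/k+t_0)(P_n-P)(g_n)+O(\omega_n^2),
$$
where the functions
$$
g_n(z)=\int_0^{s_n-s_0}e^{-a}\Phi(s_n,s_n-a)\,\psi\bigl(z/b_\sigma(e^{s_n-a}-t_0)\bigr)\,da
$$
are non-random and uniformly bounded. In the same way,
\begin{align*}
\hat\nu_{\sigma,n/k}(\varphi)-\tfrac nkP(\varphi_{u(n/k)})={}&\tfrac nk(P_n-P)(\varphi_{u(n/k)})\\
&-\bigl(\nu_\sigma(D\varphi)+o(1)\bigr)\Delta(n/k)+O(\omega_n^2).
\end{align*}
The remainders are negligible, because $\sqrt k\,\omega_n^2=\log n/\sqrt k\to0$.

Truncate the integrals defining $g_n$ and $g$ at $a=A$. After truncation, $g_n(b_\sigma(n/k)\,\cdot)\to g$ uniformly, with supports in a fixed compact subset of $\OO_{b_\sigma}$; here we use Lemma \ref{basic}(ii). By \eqref{mass}, the integrand of $g_n$ at $a$ has norm $O(e^{-a})$ in $L^2(\frac nkP)$. By \eqref{hom}, the same bound holds for the integrand of $g$ in $L^2(\nu_\sigma)$. Letting $A\to\infty$, the second moments of $(g_n,\varphi_{u(n/k)})$ under $\frac nkP$ converge to those of $(g,\varphi)$ under $\nu_\sigma$. The means under $P$ are $O(k/n)$ by \eqref{mass}, so they do not affect the limiting covariance. The summands in
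$$
k^{-1/2}\sum_{i=1}^n\bigl(g_n(\bZ_i),\varphi_{u(n/k)}(\bZ_i)\bigr)
$$
are $O(k^{-1/2})$, and the Lindeberg central limit theorem completes the proof.
\end{proof}

\section{}\label{app:surgery}

\begin{proof}[Proof of Lemma \ref{surgery}]
We adapt the coordinates of \cite[Proposition 3.1]{MR} to the curve $b$. Each $b^j$ is an increasing bijection of $(0,\infty)$. Hence every $x\in(0,\infty)^d$ can be written uniquely as
$$
x=b(R)\,\Theta,\qquad R=\min_j(b^j)^{-1}(x^j),\qquad\Theta^{(d)}=1.
$$
By homogeneity, $\tilde\nu$ is the image of $r^{-2}dr\times S(d\theta)$ under $(r,\theta)\mapsto r^\gamma\theta$, for a finite measure $S$ on $\{\theta\in(0,\infty)^d:\theta^{(d)}=1\}$. Let $q$ be the image of the same product under $(r,\theta)\mapsto b(r)\theta$. For continuous $\varphi$ with compact support in $\E^{(d)}$,
$$
q^b_t(\varphi)=\iint\varphi\bigl(\theta\,b(ty)/b(t)\bigr)\,y^{-2}dy\,S(d\theta).
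$$
For $y\le1$ we have $b^j(ty)/b^j(t)\le y^{\gamma^j-\delta}$. Since $\theta^{(d)}=1$, the integrand vanishes for $y$ below a constant that does not depend on $t$. Dominated convergence gives $q^b_t\vto\tilde\nu$.

Choose a non-decreasing function $\phi(t)\to\infty$ on $[1,\infty)$ with $1\le\phi(t)\le t^\delta$ and $\phi(t)\min_jb^j(t)/b_i^j(t)\to0$ for each $i$. Define the tube
$$
W=\{R\ge1,\ \Theta^{(1)}\le\phi(R)\}.
$$
For $T>1$, let $\alpha$ be $0$ on $(0,T]$, $1$ on $[T^2,\infty)$, and linear in the logarithm in between. Put
$$
w=\alpha(R)1_W,\qquad\tilde m=(1-w)m+wq.
$$
We show that this works when $T$ is large. Note that $|\tilde m-m|\le1_{W\cap\{R>T\}}(m+q)$.

\textbf{Step 1:} On $W$ we have $x^{(1)}\le R^{\gamma^{(1)}+2\delta}$, and the exponent is less than $1$. So $\int_W(1+x^{(1)})\,d(m+q)<\infty$, and the integral in (i) tends to $0$ as $T\to\infty$. It follows that, for any fixed $t_1$, the bounds in (ii) and (iii) hold on $[1,t_1]$ once $T$ is large. It remains to obtain them for $t\ge t_1$, with $t_1$ independent of $T$, and to identify the limits.

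\textbf{Step 2:} Fix $i$, $\eta>0$ and $M\ge1$. If $x\in W$ and $R\le Mt$, then $x\le\phi(Mt)b(Mt)$. Since $b_i(Mt)\le Mb_i(t)$, the choice of $\phi$ shows that for large $t$ no such $x$ satisfies $x>\eta b_i(t)$. Also $\{R>Mt\}=\{x>b(Mt)\}$. Hence
$$
\limsup_{t\to\infty}t\,(m+q)\bigl(W\cap\{x>\eta b_i(t)\}\bigr)\le M^{-1}(\nu+\tilde\nu)\bigl([1,\infty]^d\bigr).
$$
Letting $M\to\infty$ gives $(1_W(m+q))^{b_i}_t\vto0$. This measure does not depend on $T$, so (ii) follows.

\textbf{Step 3:} Let $K\subset(0,\infty)^d$ be compact. By the bounds on the slope of $b$, there is a constant $C_K$ such that $|\log(R/t)|\le C_K$ and $\Theta^{(1)}\le C_K$ on $b(t)K$. So for $t$ beyond a level that does not depend on $T$, we have $b(t)K\subset W$ and $|w-\alpha(t)|\le C_K/\log T$ on $b(t)K$. For such $t$,
\begin{align*}
\bigl|\tilde m^b_t(\varphi)-(1-\alpha(t))m^b_t(\varphi)&-\alpha(t)q^b_t(\varphi)\bigr|\\
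&\le\frac{C_K}{\log T}(m+q)^b_t(|\varphi|)+(m+q)^b_t\bigl(|\varphi|1_{K^c}\bigr).
\end{align*}
The measure $\nu+\tilde\nu$ has no mass at infinity. So the upper limit of the last term, as $t\to\infty$, can be made arbitrarily small by the choice of $K$. The first term is then small for large $T$. Apply this to finitely many of the functions defining $\varrho$, and use $q^b_t\vto\tilde\nu$. This gives the bound in (iii).

For fixed $T$ and large $t$, we have $w=\alpha(t)=1$ on $b(t)K$, so the first term is absent. Hence $\tilde m^b_t\vto\tilde\nu$.
\end{proof}

\end{document}
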